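# AN ALMOST-LINEAR-TIME EXACT ALGORITHM FOR THE MAXIMUM BALANCED FLOW PROBLEM WITH RATIONAL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximum balanced flow problem in a two-terminal network whose data are arbitrary rationals, with no common denominator assumed. We give a deterministic algorithm that solves it exactly in $L^{1+o(1)}$ time, where $L$ is the binary length of the input. Time is measured on a random access machine with $O(\log L)$-bit words, so long numbers are paid for by their length. The algorithm returns the optimal value in lowest terms and a compact description of an optimal flow. From this description the exact flow on any one arc is obtained in $L\log^{O(1)}L$ time. A compact description is necessary, because listing all arc flows can take nearly $L^2$ bits.

## 1. Introduction

Minoux [11] introduced the maximum balanced flow problem in a study of communication networks. One seeks a largest flow from a source to a sink in which no arc carries more than a prescribed share of the total. The failure of one arc then destroys at most that share.

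Let $T(n,m)$ be the cost of a maximum flow computation with $n$ vertices and $m$ arcs. For integral capacities at most $c^*$ and rational balancing rates with denominators at most $\eta^*$, Nakayama [12] obtained the bound
$$O(\max\{\log c^*,\ m\log\eta^*,\ nm\}\,T(n,m)).$$
Zimmermann [22] solved Minoux's original version with $O(m)$ maximum flow computations. Radzik [15] proved the same bound for Newton's method on maximum mean-weight cuts, which are dual to the weighted minimax flows shown in [7] to be equivalent to balanced flows. Dadush et al. [5] gave an $O(m\log m)$ iteration bound for general linear fractional combinatorial problems. One maximum flow takes $O(nm)$ arithmetic operations [13], and fewer on structured networks [6]. For polynomially bounded integers it takes almost-linear time [2, 4], and nearly linear expected time by a recent result of Wice [21].

These bounds leave a second cost untouched. Even if every rate has $O(\log m)$ bits, the common denominator of the rates and the optimal value can both have $\Theta(m\log m)$ bits. A method that clears denominators, or writes down the capacities at an exact trial value, then spends quadratic time on a single network. For shortest paths with short nonnegative rational weights, Karczmarz, Nadara and Sokołowski [9] overcame this difficulty in nearly linear time. We know of no corresponding result for flows.

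The purpose of this paper is to remove both costs. We solve the problem exactly and deterministically in $L^{1+o(1)}$ time on a machine with $O(\log L)$-bit words, for every rational input of length $L$ (Theorem 17). The optimal flow is returned in compact form. The bound is best possible up to the factor $L^{o(1)}$. For the data of [12] with zero offsets it reads $(m\log(mc^*\eta^*))^{1+o(1)}$. Ordinary maximum flow with rational capacities is a special case.

Several ingredients come from earlier work. Steps measured in an $\ell_1$ norm, with lazily updated lengths, are due to Chen et al. [4]. Contracting arcs of large flow is a classical device [13], combined with such steps in [3]. Hierarchies of distance sparsifiers are developed in [3, 10], and our static routing follows Rozhoň et al. [17]. The choice of the parameter resembles the bound update of Todd and Burrell [20], and the recursion on precision follows Schönhage [18]. Best rational approximations are also central in [9].

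## 2. The Maximum Balanced Flow Problem

Let $G=(V,A)$ be a directed graph with source $s$ and sink $t$, and add the arc $a^*=(t,s)$. Rational capacities $c_o,c^o$, balancing rates $\alpha$ and offsets $\beta$ are given on $A$. The problem is the following.

(MBF): Maximize $y$ over the circulations $f$ on $A\cup\{a^*\}$ with
$$f(a^*)=y\ge0,\qquad c_o(a)\le f(a)\le\min\{c^o(a),\ \alpha(a)y+\beta(a)\}\quad(a\in A).$$

We write $y^*$ for its optimal value. The boundary $\partial x(v)$ of a flow $x$ is the outflow minus the inflow at $v$.

We first remove the capacities. Replace each $a\in A$ by two arcs in series with bounds $[c_o(a),c^o(a)]$ and $[c_o(a),\alpha(a)y+\beta(a)]$. Replace $a^*$ by two arcs in series with bounds $[y,y]$ and $[0,y]$. Add arcs with bounds $[0,0]$ to make the graph connected. Finally, replace each arc $(u,v)$ with bounds $[l,c]$ by a new vertex $w$ and arcs $(u,w),(v,w)$, which carry $f-l$ and $c-f$. We obtain a connected graph $G'=(V',E)$ and the equivalent problem
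$$\text{maximize } y\quad\text{subject to}\quad \partial x=b_y:=b^0+yb^1,\quad x\ge0. \tag{1}$$
Here $b_y(w)=l-c$ at a new vertex. At an old vertex, $b_y$ is the sum of the entering upper bounds minus the sum of the leaving lower bounds. Both $b^0$ and $b^1$ sum to zero.

A vector is *routable* if it is the boundary of a nonnegative flow. A vertex set is *closed* if no arc leaves it. The max-flow min-cut theorem gives the following.

**THEOREM 1** [8]. *A vector $b$ of sum zero is routable if and only if $b(S)\le0$ for all closed $S$. One maximum flow computation finds a closed $S$ and a routable $b'$ with $\|b-b'\|_1=2b(S)$.*

Logarithms are binary. The *size* of a reduced fraction $u/v$ is $\log(2\max\{|u|,|v|\})$; it is subadditive under addition. Increasing $L$ by a constant factor, we assume that $L$ is a sufficiently large power of two, that $|V'|+|E|\le L/4$, and that the sizes of all entries of $b^0,b^1$ sum to at most $L$. The notation $\tilde O$ hides powers of $\log L$. Arithmetic on $k$-bit rationals, including reduction to lowest terms, takes $\tilde O(k)$ time for $k\le L^{O(1)}$ [18]. A dyadic number with $\tilde O(1)$ bits is called *short*.

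The feasible values of $y$ are bounded above, so Theorem 1 yields:

**PROPOSITION 2.** *If (MBF) is feasible, there is a closed set $S^*$ with $b_{y^*}(S^*)=0$ and $b^1(S^*)>0$. In particular, the numerator and denominator of $y^*$ are at most $2^L$.* □

For $Z\subseteq E$, the components of $(V',Z)$ are called *classes*. The graph $G'/Z$ has the classes as vertices and $E\setminus Z$ as arcs. Put $\|b\|_Z=\sum_C|b(C)|$, summed over the classes; this does not increase when $Z$ grows. We say that $Z$ *respects* a closed set $S$ if no arc of $Z$ enters $S$. Then $S$ is a union of classes.

Let $s_C$ be the total size of the entries of $b^0,b^1$ in a class $C$, so that $\sum_Cs_C\le L$. If $b^1(C)\ne0$, the *root* of $C$ is $-b^0(C)/b^1(C)$. Its numerator and denominator are at most $2^{s_C}$. The classes with $2^{\nu-1}<s_C\le2^\nu$ form *group* $\nu$.

We use three deterministic algorithms from the literature. Their data will be integers bounded by $L^{O(1)}$, on which they work with numbers of polylogarithmic length.

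**THEOREM 3** [2]. *An integral minimum-cost flow in a network with $h\le L^2$ arcs can be found in $hL^{o(1)}$ time.*

**THEOREM 4** [1, 16]. *Given an undirected graph with $h$ edges of positive length and a radius $r$, one can find in $\tilde O(h)$ time a family of clusters, each with a rooted spanning tree of radius $\tilde O(r)$. Every vertex lies in $\tilde O(1)$ clusters, and every ball of radius $r$ lies in some cluster.*

**THEOREM 5** [3, Theorem 4.1]. *Let an undirected graph of bounded degree and size at most $h$, with polynomially bounded lengths at least 1, undergo polynomially many edge insertions and deletions. Let $D\ge1$. For some $\gamma_0=h^{o(1)}$, one can explicitly maintain a forest, a map from its vertices to those of the graph, and a set of marked forest vertices, such that:*

- *every forest edge maps to an edge or a single vertex, and every vertex has at most $\gamma_0$ preimages;*
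- *every ball of radius $D/\gamma_0$ lies in the image of the marked vertices of one tree;*
- *the path between two marked vertices of a tree has an image of length at most $\gamma_0D$.*

*Initialization takes $h\gamma_0$ time. The amortized time and number of changes per update are at most $\gamma_0$.*

## 3. Algorithm for the Maximum Balanced Flow Problem

We grow a positive flow by adding circulations and flows whose boundaries approximate multiples of $b_y$ with $y\ge y^*$. The flow entering $S^*$ then stays small, so an arc whose flow becomes large can be contracted. Contraction makes the class sums of $b_{y^*}$ smaller, until $y^*$ is the root of a class. Only the leading digits of the largest class sums are needed at any time. The algorithm has three parts.

Part 1: We contract arcs, using only short numbers in the graph.

Part 2: We supply the digits to Part 1 and find $y^*$.

Part 3: We construct an optimal flow from the order of the contractions.

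### 3.1 Algorithm of Part 1

We keep a set $Z$ of *frozen* arcs, initially empty; the other arcs are *live*. A live arc has a stored value $\bar x_e\in[L^{-8},L^{-5})$, initially $L^{-8}$. Its *length* and *gain* are $\ell(e)=g(e)=\lceil1/\bar x_e\rceil$. A frozen arc has length 1 and gain 0.

A walk may traverse arcs in either direction. Its length is the sum of their lengths, and its gain is the signed sum of their gains. For a formal combination $f=\sum f_WW$ of walks put
$$\ell(f)=\sum\ell(W)|f_W|,\qquad g(f)=\sum g(W)f_W.$$
Expanding walks into their parts preserves $\partial f$ and $g(f)$ and does not increase $\ell(f)$.

To cut a forest into *segments*, take its heavy paths [19], each extended by the edge above it, and halve them recursively. Each edge lies in $O(\log L)$ segments. For a vertex $v$, consider the $O(\log L)$ heavy paths met on the way from $v$ to the top of its tree, and the first vertex met on each. Let $\Sigma(v)$ consist of the segments of these paths that contain those vertices, together with their halves. Then $|\Sigma(v)|=\tilde O(1)$. The maximal segments within the path from $u$ to $v$ belong to $\Sigma(u)\cup\Sigma(v)$, and their concatenation is that path.

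In the next two propositions, $O$ is a loopless undirected multigraph with positive integer lengths bounded by $L^{O(1)}$.

**PROPOSITION 6.** *In $\tilde O(|O|)$ time we can construct trees in $O$, cut into segments, with each edge in $\tilde O(1)$ segments, and for each vertex $v$ a combination $R(v)$ of $\tilde O(1)$ segments with short coefficients, such that*
$$\partial R(v)=1_v-1_{o(v)},\qquad \ell(R(u)-R(v))=\tilde O(\ell(e))\quad\text{for each edge }e=uv.$$
*Here $o(v)$ is a fixed vertex of the component of $v$, called its origin.*

(Proof) Let $2^I$ exceed the total length. At scale $0$ take singletons as clusters. At scale $I$ take the components, with shortest path trees. At each other scale $i$ use Theorem 4 with radius $2^i$.

At such a scale, give a cluster $C$ the weight $\min\{2^i,\operatorname{dist}(v,\overline C)\}$ at $v$, where $\overline C$ is the complement of $C$. These weights are 1-Lipschitz and sum to at least $2^i$. Normalize them to a probability vector $\phi_i(v)$. Round it to multiples of $2^{-I}$, keeping the sum and adding no nonzero entry. At scales $0$ and $I$, $\phi_i(v)$ is a unit vector. For all $i$ and each edge $e=uv$,
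$$\|\phi_i(u)-\phi_i(v)\|_1=\tilde O(\ell(e)/2^i).$$

For intersecting clusters $C,C'$ at scales $i,i+1$, fix a walk $\omega(C,C')$ between their centers along their two trees. It consists of $\tilde O(1)$ segments of total length $\tilde O(2^i)$. Put
$$R(v)=\sum_{i<I}\sum_{C,C'}\phi_i(v,C)\,\phi_{i+1}(v,C')\,\omega(C,C').$$
The boundary telescopes, and each scale contributes $\tilde O(\ell(e))$ to $\ell(R(u)-R(v))$. □

**PROPOSITION 7.** *Let $O$ have size at most $h$, where $L\le h\le L^2$, and undergo $U\le L^{O(1)}$ edge updates. With $(h+U)L^{o(1)}$ time and changes, we can maintain a forest $F$ with $|O|L^{o(1)}$ edges, each mapped to an edge or a vertex of $O$. Every edge has $L^{o(1)}$ preimages, and every vertex has a set of $L^{o(1)}$ preimages called ports. Any two distinct connected vertices have ports joined by a path whose image is at most $L^{o(1)}$ times their distance in length.*

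(Proof) Replace each vertex by a path with one designated node and one node for each incident edge. Give these paths edges of length 1, and multiply the old lengths by $2h$. Degrees are now at most 3, scaled distances change by a factor of at most 2, and each update causes $O(1)$ updates.

Apply Theorem 5 for the $O(\log L)$ relevant powers of two $D$. Take the disjoint union of the forests, restricted to preimages of non-isolated nodes. The ports of a vertex are the preimages of its designated node. A forest vertex whose image changes is treated as deleted and reinserted with its $O(\gamma_0)$ edges. □

Fix a power of two $\gamma=L^{o(1)}$ that exceeds, by a large power of $\log L$, the overhead factors in Theorem 3 and Propositions 6 and 7. Put
$$K=\lfloor(\log L/\log\gamma)^{1/2}\rfloor,\quad \Gamma=\gamma^{4K},\quad \varepsilon=\frac1{4\Gamma},\quad \sigma=\frac{\varepsilon}{64\Gamma},\quad m_j=L^{1-j/K}.$$
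Then $\Gamma$, $1/\varepsilon$, $1/\sigma$ and $L^{1/K}$ are all $L^{o(1)}$.

**Levels.** Two short vectors $p,q$ on $V'$, each of sum zero, are *loaded*. The vectors below depend linearly on a combination $d$ of $p$ and $q$, and are stored for $d=p$ and $d=q$.

Level $j$, for $0\le j<K$, receives a multigraph $H_j$ whose edges are walks, and a vector $d_j$. It produces $H_{j+1}$ and $d_{j+1}$. We start with $H_0=G'$ and $d_0=d$. Each level has a set $O$ of *old* edges of $H_j$, initially empty; its other edges are *new*. It keeps one instance of the forest $F$ for $O$ throughout. To *push* a combination of walks means to add it to the current flow, as explained below.

**Procedure REBUILD($j$):**

Step 1: Discard the segments of level $j$ and the edges of $H_{j+1}$, and put $d_{j+1}=0$.

Step 2: For each edge $W$ of $H_j$, let $\kappa_W$ be the power of two with $\sigma/2<\ell(W)\kappa_W\le\sigma$. By Theorem 3, find a circulation $\Delta$ on $H_j$ that maximizes $g(\Delta)-\varepsilon\ell(\Delta)$ subject to $|\Delta_W|\le\kappa_W$. Push $\Delta$. Let $O$ be the set of unsaturated edges.

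Step 3: Update $F$, take a copy $F^0$, and cut $F^0$ into segments. Construct $R$ for $O$. For a vertex outside $O$ put $R(v)=0$ and $o(v)=v$.

Until the next rebuild, $O$ only loses edges. A segment is discarded when one of its edges leaves $H_j$. The following notions refer to the time since the last rebuild.

- A vertex is *touched* once it has been an end of a new edge.
- A segment of the routing is *dropped* once it is discarded or occurs in $R(v)$ for a touched $v$.
- The *terminals* are the touched vertices, their origins, and the ends of dropped segments.
- A vertex of $F^0$ is *pinned* once it has been a port of a terminal or an end of an edge inserted into $F$.

Let $R'(v)$ be $R(v)$ without its dropped segments, and put
$$z_j=\sum_vd_j(v)R'(v),\qquad d_{j+1}=d_j-\partial z_j,\qquad z(d)=\sum_{j<K}z_j. \tag{2}$$
The graph $H_{j+1}$ has one copy of each of the following, with closed walks omitted:

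- the new edges;
- the edges of $O$ that are images of edges inserted into $F$ since the rebuild;
- the undiscarded segments in $\Sigma(a)$ for pinned $a$.

All changes are passed on at once. Level $j$ is *exhausted* if it has passed at least $m_{j+1}$ edge insertions and entry changes to level $j+1$ since Step 1 of its last rebuild, or since the start.

**Pending flow.** The *stored walks* are the arcs, the segments and the edges of the graphs $H_j$. Each has a pending amount $u_W$, and the current flow is $x=\bar x+\sum u_WW$. A push adds to the pending amounts. To *flush* a walk other than an arc, move its pending amount onto its immediate parts, of which there are at most two. A walk is always flushed before it is discarded, and walks containing it are discarded first.

To *refresh* a live arc $e$, discard all other walks containing it and move $u_e$ into $\bar x_e$. If now $\bar x_e<L^{-8}$, raise it to $L^{-8}$. If $\bar x_e\ge L^{-5}$, freeze $e$. Then delete $e$ from $H_0$ and reinsert it with its new length and gain. A stored walk other than a frozen arc *overflows* if $\ell(W)|u_W|>\sigma$.

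**Procedure SETTLE:** While some walk overflows, refresh it if it is an arc, and flush it otherwise. If no level is exhausted, return; the state is then *settled*. Otherwise rebuild the first exhausted level and start again.

In a settled state, call $d\ne0$ *good* if $g(z(d))\ge\varepsilon\ell(z(d))$. To *advance along* $d$ is to push $\tau z(d)$, where $\tau$ is the power of two with $\sigma/2<\tau\ell(z(d))\le\sigma$.

The next procedure concerns real vectors $P,Q$ of sum zero, which are known only through approximations $p,q$. The approximations have sum zero, have at most one nonzero entry per class when loaded, and satisfy
$$\|P\|_Z,\ \|Q\|_Z\le1,\qquad \|p-P\|_Z,\ \|q-Q\|_Z\le L^{-30}. \tag{3}$$
Write $\|\cdot\|$ for the Euclidean norm of the class sums. There are two modes, and in the one-column mode $Q=q=0$.

**Procedure STEP:** Load $p,q$. Repeatedly call SETTLE and then act as follows.

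*One column.* If $\|p\|\le1/L$, return the replacement $P\leftarrow2P$. Otherwise advance along $p$ if it is good, and fail if it is not.

*Two columns.* If $\|q\|\le1/L$, return $Q\leftarrow2Q$. Otherwise let $c$ minimize $\|p+cq\|$. If the minimum is at most $1/L$, return $P\leftarrow2P+c'Q$, where $c'$ is an integer nearest to $2c$. Otherwise advance along $p+\xi q$ for the largest $\xi\in L^{-8}\mathbb Z\cap[-L^8,L^8]$ that makes this vector good. Fail if there is none.

Algorithm I performs $k$ successive calls of STEP and returns the product of their replacement matrices. Its input is a list of $r$ *rows*, approximating $(P(C),Q(C))$ for $r$ classes; the other classes are approximated by zero. We require
$$\|P\|_Z,\ \|Q\|_Z\le1,\qquad\text{error in each column at most }L^{-31-3k}\text{ in }\|\cdot\|_Z. \tag{4}$$

**Algorithm I** (with argument $k$):

Step 1: Round the rows to multiples of $L^{-33-3k}$. If $k=1$, adjust one row so that both columns sum to zero, call STEP, and return its matrix.

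Step 2: Call Algorithm I on the rows with argument $k_1=\lfloor k/2\rfloor$.

Step 3: Add up the rows of Step 1 within the new classes and apply the matrix returned in Step 2. Call Algorithm I on the result with argument $k-k_1$. Return the product of the two matrices.

A *run* is the history of one copy of the above structure from its initial state. It may contain many calls of Algorithm I.

### 3.2 Algorithm of Part 2

Put $\lambda=\log^4L$. Given $y$ and an integer $i$, we *choose a window* as follows. Estimate every $|b_y(C)|$ within a factor of 2. Call $C$ *visible* for $k$ if its estimate is at least $2^{i-k\lambda}$. Choose the largest power of two $k\le L$ for which at most $L/k$ classes are visible. Rows are then formed from the visible classes only, with $k\lambda$ significant bits for each value of $b$.

**Procedure TEST($y$):** Start a separate run, and take $i=O(L)$ with $\|b_y\|_1\le2^i$. While some class has $b_y(C)\ne0$, do the following: choose a window $k$, call Algorithm I with argument $k$ and the one column $P=2^{-i}b_y$, and decrease $i$ by $k$. If STEP fails, apply Theorem 1 to $p$ in $G'/Z$ and return the closed set found. If the loop ends, report that $b_y$ is routable.

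For a feasible problem, TEST compares $y$ with $y^*$. If $b_y$ is routable, then $y\le y^*$. Otherwise we shall see that the returned set has $b_y(S)>0$, so $y-y^*$ has the sign of $b^1(S)$.

**Procedure LOCATE:**

Step 1: Sort the roots within each group and search each group by bisection with TEST. This finds consecutive values $\rho\le y^*<\rho'$ among all the roots and $\pm2^{L+1}$.

Step 2: Search by bisection among the points
$$\rho+2^{-h}(\rho'-\rho),\qquad \rho'-2^{-h}(\rho'-\rho)\qquad(1\le h\le3L+3).$$
If $y^*$ is below all of them, output $\rho$ and stop Algorithm II. Otherwise return consecutive points $y_1\le y^*<y_2$.

**Algorithm II:** Start a run and put $i=3L$. Repeat the following round.

Step 1: Obtain $[y_1,y_2]$ from LOCATE, and choose a window $k$ for $y_1$.

Step 2: Call Algorithm I with argument $k'=k\log^2L$ and the two columns
$$P=2^{-i-2}b_{y_1},\qquad Q=2^{-i-2}(b_{y_2}-b_{y_1}).$$

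Step 3: Obtain $[y_1',y_2']$ from LOCATE for the new classes, and put $y'=\max\{y_1,y_1'\}$. Form an approximation $\tilde b$ of $b_{y'}$ from the classes visible in Step 1, added up within the new classes. If $\|\tilde b\|_Z>2^{i-k-2}$, call Algorithm I with argument $k+2$ and the one-column rows $2^{-i-1}\tilde b$.

Step 4: Decrease $i$ by $k$.

### 3.3 Algorithm of Part 3

Put $b=b_{y^*}$. If $b=0$, then $x=0$ solves (1), so assume $b\ne0$.

**Algorithm III:**

Step 1: Run TEST($y^*$). In each call of STEP we have $P=b/\mu$ for a power of two $\mu$, which is halved from one call to the next. For an arc $e$ frozen in that call put $\mu_e=\mu$ and $I_e=[L^{-8}\mu_e,2\mu_e]$. Let $B$ be the forest of those arcs that joined two classes when they were frozen.

Step 2: For $e\in B$, let $S_e$ be the component of $B-e$ containing the tail of $e$. Put $\tilde x_e=\mu_e\,p(S_e)$, with the vector $p$ of the call that froze $e$. Put $\tilde x_e=0$ outside $B$.

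Step 3: Let $\delta$ run through the powers of two from $L^3\max\mu_e$ down to $L^{-12}\min\mu_e$. Call $e\in Z$ *large* if $\mu_e>L^{12}\delta$, *small* if $\mu_e<L^{-3}\delta$, and *medium* otherwise. In $(V',Z)$, contract the large arcs and delete the small ones. Impose on the medium arcs the bounds
$$|\Delta_e|\le L\delta,\qquad \operatorname{dist}(\tilde x_e+\Delta_e,I_e)\le\delta/8, \tag{5}$$
rounded outward to multiples of $\delta/8$. By Theorem 3, find a circulation $\Delta$ in multiples of $\delta/8$ within the rounded bounds. Add it to $\tilde x$ on the medium arcs.

Step 4: Output $B$ and the values $\tilde x_e$ outside $B$. They describe the flow $x$ that has these values outside $B$ and satisfies $\partial x=b$.

## 4. The Validity and Complexity

We begin with the levels.

**PROPOSITION 8.** *Every $d_j$ is the boundary of a signed flow on $H_j$. In a settled state $\partial z(d)=d$, and every signed flow $f$ on $G'$ with $\partial f=d$ satisfies*
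$$\ell(z(d))\le\Gamma\ell(f),\qquad |g(z(d))-g(f)|\le\ell(f)/4. \tag{6}$$

(Proof) We need two facts about a level. First, every circulation $c$ on $O$ satisfies $|g(c)|\le\varepsilon\ell(c)$. Otherwise a small multiple of $\pm c$ would have improved $\Delta$ at the last rebuild, since an edge keeps its length and gain until it is deleted.

Second, two terminals connected in $O$ are joined in $H_{j+1}$ by copies of walks in $O$, of total length at most $\gamma$ times their distance. Indeed, take the path in $F$ between suitable ports. It consists of inserted edges and of subpaths of $F^0$ between pinned vertices. These subpaths are concatenations of undiscarded segments from the corresponding sets $\Sigma(a)$.

As $G'$ is connected, some $f_0=f$ has boundary $d$. Suppose that $f_j$ is a flow on $H_j$ with boundary $d_j$, and split it as $f^{\rm old}+f^{\rm new}$. By (2),
$$z_j=\sum_{e=(u,v)}f_j(e)\,(R'(u)-R'(v)).$$
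New edges contribute zero, and deleting terms cannot increase the length of $R(u)-R(v)$. Hence $\ell(z_j)\le\gamma\ell(f_j)$. Also
$$d_{j+1}=\sum_vd_j(v)\bigl(1_{o(v)}+\partial(R(v)-R'(v))\bigr).$$
Consider a component of the graph $O$ of the last rebuild that has no touched vertex. No edge of $H_j$ leaves it, so $d_j$ sums to zero on it. Therefore $d_{j+1}$ is supported on terminals.

Expand $f^{\rm old}-z_j$ to a flow $h$ on $O$. Its boundary $d_{j+1}-\partial f^{\rm new}$ is supported on terminals. Decompose $h$ into paths and cycles, omit the cycles, and replace the paths by the second fact. We obtain a flow $h'$ on $H_{j+1}$ with $\partial h'=\partial h$ and $\ell(h')\le\gamma\ell(h)$. The difference $h-h'$ expands to a circulation on $O$. By the first fact, $f_{j+1}=h'+f^{\rm new}$ satisfies
$$\partial f_{j+1}=d_{j+1},\qquad \ell(f_{j+1})\le\gamma^3\ell(f_j),\qquad |g(f_j)-g(z_j)-g(f_{j+1})|\le\varepsilon\gamma^3\ell(f_j).$$
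In a settled state $H_K$ is empty and $d_K=0$, because $m_K=1$. Summing over $j$ and using $K\gamma^{3K}\le\Gamma$ gives (6). □

**PROPOSITION 9.** *A run makes $L^{1+o(1)}$ advances and refreshes, and $x_e>0$ on live arcs throughout. If the run has $\tilde O(L)$ calls of STEP, loading $\tilde O(L)$ nonzero entries in all, then these calls take $L^{1+o(1)}$ time in total.*

(Proof) An edge of $H_j$ occurs at most $\gamma^2$ times in the segments of level $j$ and the edges of $H_{j+1}$. Thus an arc occurs at most $\Gamma$ times in all stored walks. In particular, $H_j$ has at most $\Gamma L$ edges, each of length at most $L^{10}$.

*Total length of the pushes.* Overflows are removed before every push, and Step 1 of REBUILD does not change $x$. So at each push a live arc has $\ell(e)|x_e-\bar x_e|\le\Gamma\sigma$, whence $|\ell(e)x_e-1|\le\varepsilon/32$. The push $\Delta$ changes its flow by an amount $\Delta_e$ with $\ell(e)|\Delta_e|\le\Gamma\sigma=\varepsilon/64$. Consequently $0<x_e\le2L^{-5}$ at all times, and
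$$\ln(1+\Delta_e/x_e)\ge\ell(e)\Delta_e-\tfrac\varepsilon2\,\ell(e)|\Delta_e|.$$
Every push has $g(\Delta)\ge\varepsilon\ell(\Delta)$, by optimality or by goodness. It therefore raises
$$\Phi=\sum_{e\text{ live}}\ln x_e+|Z|\ln(2L^{-5})$$
by at least $\varepsilon\ell(\Delta)/2$. No other operation lowers $\Phi$, and its range is $O(L\log L)$. Hence the pushes have total length $M=O(L\log L/\varepsilon)$. There are at most $2M/\sigma$ advances, and the total number $U^{\rm sat}$ of saturated edges in rebuilds is at most $2M/\sigma$.

*Overflows.* Give arcs height 1, and give every other stored walk a height one more than the largest height of its parts. Heights are $\tilde O(1)$. Consider $\sum_W\operatorname{height}(W)\ell(W)|u_W|$. A push raises this sum by $\tilde O(\ell(\Delta))$, a flush does not raise it, and treating an overflow lowers it by at least $\sigma$. So $\tilde O(M/\sigma)$ overflows are treated.

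*Changes of the levels.* Let $U_j$ count all changes to $H_j$ and $d_j$. Then $U_0=L^{1+o(1)}$. The forest of level $j$ receives $O(U_j+U^{\rm sat})$ updates. Each change to $H_j$ or $d_j$, and each saturated edge, causes $\tilde O(1)$ dropped segments, terminals and entry changes. By the proof of Proposition 8, a rebuild creates nonzero entries of $d_{j+1}$ only at terminals. Each terminal causes at most $\gamma$ pins, each forest change $O(1)$ pins, and each pin $\tilde O(1)$ edges. Deletions and resets are charged to the preceding insertions and changes. Thus
$$U_{j+1}\le\gamma^2(U_j+U^{\rm sat}+\Gamma L),$$
and every $U_j$ is $L^{1+o(1)}$.

Level $j$ is rebuilt at most $U_{j+1}/m_{j+1}$ times. At each rebuild the previous level, if any, is not exhausted, so $H_j$ and the support of $d_j$ have size at most $m_j$. Apart from work already counted, the rebuild costs $\tilde O(\gamma m_j)$. The total is $L^{1+o(1)}$.

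*Implementation of STEP.* We maintain the class sums of $p,q$ and their $2\times2$ Gram matrix by union–find. The function
$$\xi\mapsto g(z(p+\xi q))-\varepsilon\ell(z(p+\xi q))$$
is concave. Keep the routing segments in a balanced tree, ordered by the zeros of their coefficients $p_W+\xi q_W$, with subtree sums. The function can then be evaluated in $\tilde O(1)$ time, and two binary searches find the required $\xi$.

An advance changes only the global point $(X,Y)=(\sum\tau,\sum\tau\xi)$, with $\xi=0$ in the one-column mode. The pending amount of a routing segment is stored as $a_W+Xp_W+Yq_W$, and $a_W$ is adjusted when the segment is flushed or its coefficients change. Absence of overflow means that $(X,Y)$ lies in two half-planes. A violated half-plane is found in $\tilde O(1)$ time by the dynamic envelopes of [14].

Finally, lengths are integers, each level adds $O(\log L)$ bits to the coefficients, and each $\tau$ is a power of two between $L^{-O(1)}$ and $L^{O(1)}$. Flows are changed only by additions and by resetting to $L^{-8}$. Hence all stored flows and coefficients are short. □

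Call an advance along $d$ *safe* for a closed set $S$ if $d(S)\ge-L^{-5}\|d\|_Z$.

**PROPOSITION 10.**

*(a) If every advance made while $Z$ respects $S$ is safe for $S$, then $Z$ respects $S$ throughout the run.*

*(b) In a settled state, let $0<\|d\|_1\le L^3\|d\|_Z$. If $\|d-d'\|_Z\le L^{-5}\|d\|_Z$ for some $d'$ routable in $G'/Z$, then $d$ is good.*

*(c) In a settled state, $G'/Z$ has no directed cycle.*

(Proof) Live arcs have lengths in $[L^5,L^8]$.

(a) The total flow entering $S$ equals $-\partial x(S)$ and starts at no more than $L^{-7}$. Flushes and circulations do not change it, and a refresh adds at most $L^{-8}$. Since $\|d\|_Z\le2L^{-5}\ell(z(d))$, a safe advance adds at most $2\sigma L^{-10}\le L^{-8}$. By Proposition 9 there are fewer than $L^2$ such events, so the total stays below $L^{-5}$. The entering arcs have positive flows, so none of them is frozen.

(b) Let $f_1\ge0$ route $d'$ in $G'/Z$. Then $g(f_1)=\ell(f_1)\ge L^5\|d\|_Z/4$. Route $d-d'$ by a signed flow $f_2$ on a spanning tree of $G'/Z$, so that $\ell(f_2)\le L^4\|d\|_Z$. Correct the boundary inside the classes by a flow $f_3$ on a forest of frozen arcs. Then
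$$\ell(f_3)\le L\bigl(\|d\|_1+2L^{-5}(\ell(f_1)+\ell(f_2))\bigr).$$
Thus $\ell(f_2)+\ell(f_3)\le\ell(f_1)/3$. The flow $f=f_1+f_2+f_3$ has boundary $d$ and satisfies $g(f)\ge\ell(f)/2$. By (6), $g(z(d))\ge\ell(f)/4\ge\varepsilon\ell(z(d))$.

(c) Apply the same construction to a unit flow $f_1$ around a cycle, with $d=0$ and $f_2=0$. It gives $g(z(0))>0$, although $z(0)=0$. □

**PROPOSITION 11.** *Assume (3). A replacement returned by STEP keeps $\|P\|_Z,\|Q\|_Z\le1$ and has integer entries of absolute value at most $5L$.*

*(a) With one column, every advance is safe for each closed set $S$ that $Z$ respects and that has $P(S)\ge-L^{-7}$. On failure, Theorem 1 applied to $p$ in $G'/Z$ gives a closed set with $P(S)>0$.*

*(b) With two columns, suppose that (MBF) is feasible, $P$ is a positive multiple of some $b_y$, and $Q$ is a positive multiple of $b^1$. Then STEP does not fail, every advance made while $Z$ respects $S^*$ is safe for $S^*$, and the replacement preserves these assumptions.*

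(Proof) We have $\|\cdot\|\le\|\cdot\|_Z\le\sqrt L\,\|\cdot\|$ and $\|p\|_1,\|q\|_1\le2$. This settles the doublings. For the remaining replacement, $|c|\le\|p\|/\|q\|\le2L$ and
$$\|2P+c'Q\|_Z\le2\|P+cQ\|_Z+\tfrac12\le1.$$

(a) At an advance or a failure, $\|p\|_Z>1/L$. Hence $p(S)\ge-L^{-7}-L^{-30}\ge-L^{-5}\|p\|_Z$. If $p$ is not good, Proposition 10(b) shows that it is at distance more than $L^{-6}$ from every routable vector. The set given by Theorem 1 then has $p(S)>L^{-6}/2$, so $P(S)>0$.

(b) The assumptions are clearly preserved. For some real $\xi^*$, the vector $P+\xi^*Q$ is a positive multiple of $b_{y^*}$.

Suppose that no replacement is returned, and put $d_\xi=p+\xi q$. Then $\|d_\xi\|>1/L$ and $|\xi|/L\le\|d_\xi\|+2$, which give
$$1+|\xi|\le3L^2\|d_\xi\|_Z,\qquad \|d_\xi\|_1\le6L^2\|d_\xi\|_Z. \tag{7}$$
Let $\xi_0$ be a grid point nearest to $\xi^*$. Put $\theta=1$ if $|\xi^*|\le L^8$, and $\theta=L^8/|\xi^*|$ otherwise. In both cases,
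$$\|d_{\xi_0}-\theta(P+\xi^*Q)\|_Z\le2(1+|\xi_0|)L^{-8}\le L^{-5}\|d_{\xi_0}\|_Z. \tag{8}$$
So $d_{\xi_0}$ is good by Proposition 10(b), and the chosen $\xi$ is at least $\xi_0$. If $\xi=\xi_0$, safety follows from (8) and $b_{y^*}(S^*)=0$. Otherwise $\xi\ge\xi^*$, so $(P+\xi Q)(S^*)\ge0$. Safety then follows from (3) and (7). □

**PROPOSITION 12.** *Under (4), every call of STEP in Algorithm I satisfies (3). Outside STEP, the algorithm takes $\tilde O((r+1)k)$ time after reading its input, and it loads $O(rk)$ nonzero entries. If it does not fail, then the initial vectors and the final classes satisfy*
$$\|P\|_Z\le2^{-k}\quad\text{(one column)},\qquad |P(C)Q(C')-P(C')Q(C)|\le2^{-k}\quad\text{(two columns)}.$$

(Proof) After Step 1 the error is at most $2L^{-31-3k}$. This suffices for STEP when $k=1$, and for Step 2 otherwise. Each replacement multiplies the error by at most $L^2$. So the error in Step 3 is at most $2L^{-31-3k+2k_1}\le L^{-31-3(k-k_1)}$, as required.

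The number of rows never grows, and all entries and matrices have $O(k\log L)$ bits. One call therefore costs $\tilde O((r+1)k)$ apart from its two recursive calls, which gives the time bound. Finally, each replacement doubles $P$ in the one-column mode and has determinant 2 in the two-column mode, while the final norms are at most 1. □

The next proposition explains why few digits are needed.

**PROPOSITION 13.**

*(a) For each real $y$ there is a set $J$ of $O(\log L)$ reals, independent of $Z$, such that $\log|b_y(C)|$ is within $6s_C$ of $J$ whenever $b_y(C)\ne0$.*

*(b) If $y$ is rational of size $O(L)$, the signs of all $b_y(C)$, and their absolute values within a factor of 2, can be found in $\tilde O(L)$ time. For $r$ given classes, $w\le\tilde O(L)$ significant bits can be found in $\tilde O(L+rw)$ time.*

(Proof) (a) Consider the fractions with numerator and denominator at most $2^{2^\nu}$ in absolute value. Two distinct ones differ by at least $2^{-2^{\nu+1}}$. Let $\rho_\nu$ be one nearest to $y$. All the others are at distance at least $2^{-2^{\nu+1}-1}$ from $y$. Let $J$ consist of $0$, $\log|y|$, and $\log|y-\rho_\nu|$ for $\nu\le\log L$, omitting logarithms of zero.

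Let $C$ be in group $\nu$. Nonzero values among $b^0(C),b^1(C)$ have logarithmic magnitude within $s_C$ of $0$. This settles the case $b^1(C)=0$. Otherwise $b_y(C)=b^1(C)(y-\rho)$, where $\rho$ is the root. If $\rho=\rho_\nu$, use $\log|y-\rho_\nu|\in J$. If $|y|\ge2^{s_C+1}$, then $|y-\rho|$ is within a factor of 2 of $|y|$. In the remaining case $2^{-4s_C-1}\le|y-\rho|\le2^{s_C+2}$, and we use $0\in J$.

(b) Compute all $b^0(C),b^1(C)$ by balanced summation, and sort the roots within each group. This takes $\tilde O(L)$ time. In each group, find a root nearest to $y$ by bisection and subtract it from $y$ exactly, once. The other roots of the group are at distance at least $2^{-2^{\nu+1}-1}$ from $y$. For them, $O(s_C+w)$ leading bits of $y$ and of the root suffice. □

**PROPOSITION 14.** *For rational $y$ of size $O(L)$, TEST takes $L^{1+o(1)}$ time. It either correctly reports that $b_y$ is routable or returns a closed set with $b_y(S)>0$.*

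(Proof) The rows have error $O(L2^{-k\lambda})$, so (4) holds. By Proposition 12, the inequality $\|b_y\|_Z\le2^i$ is maintained. Failure is covered by Proposition 11(a). By Propositions 10(a) and 11(a), $Z$ respects every closed set with $b_y(S)>0$. If all class sums vanish, there is thus no such set, and $b_y$ is routable.

A nonzero class sum is at least $2^{-O(L)}$ in absolute value, so $i$ moves through a range of length $O(L)$. Let $D$ be the distance from $i$ to the set $J$ of Proposition 13. If $k\lambda+2\le D/2$, every class visible for $k$ has $s_C\ge D/12$. There are at most $12L/D\le L/k$ such classes. The chosen window therefore satisfies
$$k=\Omega(\min\{L,\ 1+D/\lambda\}). \tag{9}$$
It follows that $O(\lambda\log L)$ rounds suffice to approach and leave each point of $J$. So there are $\tilde O(1)$ rounds. Each has $(r+1)k\le2L$, and Propositions 9, 12 and 13 give the time bound. □

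**PROPOSITION 15.** *If (MBF) is feasible, Algorithm II outputs $y^*$ in $L^{1+o(1)}$ time.*

(Proof) LOCATE calls TEST $O(\log^2L)$ times, on numbers of size $O(L)$. Distinct numbers among $y^*,\rho,\rho'$ differ by at least $2^{-2L}$. The two outermost gaps in its Step 2 have length at most $2^{-2L-1}$. So LOCATE stops exactly when $y^*=\rho$, and otherwise it finds $y_1,y_2$. On $[y_1,y_2]$, the distance to any root varies by a factor of at most 2. Hence each $b_y(C)$ has constant sign there and varies by a factor of at most 2.

We claim that at the start of each round $\|b_{y^*}\|_Z\le2^i$, and all earlier advances of the run were safe for $S^*$. This holds initially. In Step 2 the columns have norm at most 1 and error $O(L2^{-k\lambda})$. So (4) holds for $k'$, and Proposition 11(b) applies. Afterwards, since $|y^*-y'|\le y_2-y_1$, Proposition 12 gives
$$|b_{y'}(C)\,b_{y^*}(C')-b_{y'}(C')\,b_{y^*}(C)|\le2^{2i+4-k'} \tag{10}$$
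for all classes $C,C'$.

The point $y'$ lies in both intervals. Thus $\tilde b$ has error $O(L2^{i-k\lambda})$, and the new class sums of $b_{y'}$ and $b_{y^*}$ agree in sign and within a factor of 2. If $\|\tilde b\|_Z\le2^{i-k-2}$, then $\|b_{y^*}\|_Z\le2^{i-k}$, as required.

Otherwise some class $C'$ has $|b_{y^*}(C')|\ge2^{i-k-4}/L$. Put $\theta=b_{y'}(C')/b_{y^*}(C')\in[1/2,2]$. By (10),
$$\|b_{y'}-\theta b_{y^*}\|_Z\le L^2\,2^{i+8+k-k'}.$$
Hence the rows of Step 3 satisfy (4) for the argument $k+2$ and the vector $P=2^{-i-1}\theta b_{y^*}$. This vector is routable and has $P(S^*)=0$. By Proposition 11(a) there is no failure, and the advances are safe. Proposition 12 then gives $\|b_{y^*}\|_Z\le2^{i-k}$. This proves the claim, and so $Z$ always respects $S^*$.

Once $i<-2L$, all class sums of $b_{y^*}$ vanish, because their denominators are at most $2^{2L}$. Since $b^1(S^*)>0$, some class inside $S^*$ has root $y^*$, and LOCATE stops.

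The argument for (9) applies with the set $J$ of $y^*$. So there are $\tilde O(1)$ rounds, each with $(r+1)k'=\tilde O(L)$. Propositions 9 and 12–14 give the time bound. □

**PROPOSITION 16.** *Algorithm III takes $L^{1+o(1)}$ time and describes a nonnegative flow with boundary $b=b_{y^*}$. Each value it outputs is a short number times a power of two with exponent of magnitude $O(L)$.*

(Proof) We first show that some flow $x^\circ$ with boundary $b$ vanishes outside $Z$ and has $x^\circ_e\in I_e$ on $Z$. Put $\underline x_e=L^{-8}\mu_e$ on $Z$ and $\underline x_e=0$ elsewhere.

Let $S$ be a closed set entered by arcs of $Z$, and let $e$ be the first of them to be frozen. It has the largest $\mu_e$ among them. By Propositions 10(a) and 11(a), some call of STEP with $\mu\ge\mu_e$ had $P(S)<-L^{-7}$. Thus $b(S)<-L^{-7}\mu_e$, and so $(b-\partial\underline x)(S)\le0$. The last inequality is clear for the other closed sets. By Theorem 1, we may take $x^\circ$ to be $\underline x$ plus an acyclic nonnegative flow.

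Since $\|b\|_1$ is at most the first value of $\mu$, the upper bounds hold for arcs frozen in the first call. At the end of any call, $G'/Z$ is acyclic by Proposition 10(c). So every live arc has $x^\circ_e\le\|b\|_Z\le\mu$. This gives $x_e^\circ\le2\mu_e$ for arcs frozen in the next call, and $x^\circ_e=0$ for arcs never frozen.

Now let $x$ initially be the signed flow on $B$ with boundary $b$, so that $x_e=b(S_e)$ for $e\in B$. The set $S_e$ is a union of the classes present at the start of the call that froze $e$. Hence $|x_e|\le\mu_e$ and $|x_e-\tilde x_e|\le L^{-30}\mu_e$.

In the analysis, extend each $\Delta$ to a circulation of $G'$ along the large arcs of $B$, and add it to $x$. This is possible because those arcs span the components of all large arcs. Small arcs keep their initial values, so $|x_e-x_e^\circ|\le3\mu_e$ on them. The difference $x_e-\tilde x_e$ is unchanged until $e$ becomes large, and it is always zero outside $B$.

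We claim that $\operatorname{dist}(x_e,I_e)\le\delta$ on medium arcs at the start of stage $\delta$. This is clear for an arc that has just become medium.

Assume the claim at stage $\delta$. Contract the large arcs and decompose the circulation $x^\circ-x$ into cycles that agree with it in sign. For each medium arc, select a part of the cycles through it of total amount $\operatorname{dist}(x_e,I_e)$. Give each cycle the largest amount selected for it. The resulting circulation has total amount at most $L\delta$, and it moves every medium $x_e$ toward $x_e^\circ$ and into $I_e$.

Now omit the cycles through small arcs. Their total amount is at most $3L^{-2}\delta\le\delta/16$. Since $|x_e-\tilde x_e|\le L^{-18}\delta$ on medium arcs, what remains satisfies (5). Therefore Step 3 finds a circulation. After it is added, $\operatorname{dist}(x_e,I_e)\le\delta/4+L^{-18}\delta\le\delta/2$ on medium arcs, which proves the claim.

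An arc is medium for the last time at $\delta=L^{-12}\mu_e$. Each later stage $\delta$ changes its flow by at most $L^2\delta$. Finally, therefore,
$$x_e\ge(L^{-8}-L^{-12}-L^{-10})\mu_e>0.$$

For Step 2, number the vertices of $B$ in preorder and form prefix sums over the support of each loaded $p$. These supports have total size $\tilde O(L)$. There are $O(L)$ stages in Step 3, and each arc is medium in $O(\log L)$ of them. The contractions are maintained by union–find. In units of $\delta/8$, the bounds are integers of magnitude $O(L)$. Theorem 3 gives the time bound, and the form of the output values follows as well. □

We can now state the total complexity.

**THEOREM 17.** *Let an instance of (MBF) have arbitrary rational data and binary length $L$. On a random access machine with $O(\log L)$-bit words, a deterministic algorithm decides its feasibility in $L^{1+o(1)}$ time. If the instance is feasible, the algorithm returns within the same time:*

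- *the optimal value in lowest terms;*
- *a description of a maximum balanced flow in $\tilde O(L)$ bits, from which the exact flow on any given arc can be computed in $\tilde O(L)$ time.*

(Proof) Run Algorithm II. Abandon it if a step cannot be carried out or the time bound of Proposition 15 is exceeded. If it outputs a value, check that value by TEST. A feasible instance yields $y^*$ and passes the check. An infeasible instance cannot pass it. In the feasible case, run Algorithm III.

For $e\in B$, the value $x_e$ is $b^0(S_e)+y^*b^1(S_e)$ minus the net flow leaving $S_e$ outside $B$. The first term is computed by balanced summation. The second is computed by adding the output values in order of their exponents. Both take $\tilde O(L)$ time. Each $f(a)$ equals $c_o(a)$ plus one coordinate of $x$. □

Taking $c_o=0$, $\alpha=1$ and $\beta=c^o$ makes the balancing constraints redundant. Theorem 17 therefore also holds for ordinary maximum flow with rational capacities.

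We close with an example showing why the flow is returned in compact form.

**EXAMPLE.** Let $\pi_1,\dots,\pi_{m-1}$ be the first $m-1$ primes greater than $2m$. Take $m$ parallel arcs from $s$ to $t$, with $c_o=\beta=0$, $c^o=1$, and rates $1/\pi_1,\dots,1/\pi_{m-1},1$. Then $L=\Theta(m\log m)$. With $\Pi=\prod\pi_i$, we have
$$y^*=\frac1{1-\sum1/\pi_i}=\frac{\Pi}{\Pi-\sum\Pi/\pi_i}\in(1,2),$$
and the last fraction is reduced. The unique optimal flow is $1$ on the last arc and $y^*/\pi_i$ on arc $i$. The numerator $\Pi/\pi_i$ has $\Theta(m\log m)$ bits, so listing the arc flows as fractions takes $\Theta(m^2\log m)$ bits. Theorem 17 finds $y^*$ and describes the flow in $m^{1+o(1)}$ time. Expanding the description takes $\tilde O(m^2)$ time, which matches the length of the list up to logarithmic factors.
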